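\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Stationary Age of Information Formula for Discrete Time Ber/G/1/1 Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a discrete time status updating system with a Ber/G/1/1 queue, Zhang and Xu found the joint stationary distribution of the age of information (AoI) and the age of the packet in service by solving an infinite system of stationary equations. This paper gives a proof in which those equations are not solved. The event that the system is in a given age-state is the intersection of three independent events, so its probability is a product, and one normalization gives the formula. No recursion, transform or limit theorem is used. The proof applies to every positive arrival probability and every service time distribution with finite mean, which is also shown to be the exact condition for a steady state to exist. It covers both the transition probabilities of Zhang and Xu and the convention in which the service time is the number of slots a packet occupies. These two models differ unless the service time is geometric.
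\end{abstract}

\section{Introduction}

A receiver that monitors a remote process has to act on the last update it obtained. The age of information (AoI) \cite{kaul} is the time since that update was generated, and its behavior is now known for many queue models \cite{survey}. One of the most basic is the bufferless queue, which discards the packets that arrive during a service. Its average AoI in continuous time was found in \cite{costa} for exponential service and in \cite{najm} for general service.

The discrete time version, with Bernoulli arrivals, was studied by Zhang and Xu \cite{zx}. They introduced the state vector $(n,m)$, consisting of the AoI and the age of the packet in service, and their main result \cite[Theorem 2]{zx} gives all its stationary probabilities. Their proof sets up the stationary equations, iterates one recursion to eliminate $m$, evaluates the total flow into the empty states, iterates a second recursion in $n$, and normalizes. In \cite{zhang}, the same method was extended to probabilistic preemption.

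A second approach studies the cycle between two deliveries. General formulas of this kind were given in \cite{inoue} for continuous time and in \cite{kosta} for discrete time. For the bufferless queue, Champati, Al-Zubaidy and Gross \cite{champati} extended the renewal reward theorem to dependent cycles. Kesidis, Konstantopoulos and Zazanis \cite{kkz} used Palm inversion, and decompositions of the AoI into independent terms already appear in their work. Recently, Cao \cite{cao} obtained the AoI generating function of the slotted G/G/1/$C$ queue from a cycle identity. These methods reach well beyond Bernoulli arrivals, but each needs an ergodic or inversion theorem to pass from cycles to time slots.

In this paper, we prove the theorem of Zhang and Xu by reading the state as a description of the recent past. If the state is $(n,m)$, then the system was empty $n$ slots ago, exactly one packet was served in the next $n-m$ slots, starting in the first of them, and an unfinished service fills the last $m$ slots. These conditions concern disjoint blocks of slots, so their probabilities multiply. In steady state the first factor is a constant, which is fixed by the total probability. This replaces both recursions of \cite{zx}, and no passage from cycles to slots is needed.

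The formula belongs to \cite{zx}, and the idea of looking back also has precedents. Our argument adapts the classical decomposition of a renewal process at its last renewal \cite{asmussen}. In AoI analysis, Akar and Ulukus \cite{akar} start a clock at the generation of a tagged packet and then apply Palm inversion. In \cite[eq.~(20)]{cao}, stationarity is used to identify the AoI in distribution with the wait for a fresh delivery. What we add is the factorization (\ref{eq:key}) for the whole state vector, and the short proof that results from it.

Section II describes the model. The main theorem is proved in Section III and then specialized to geometric service. Section IV compares the two service time conventions in an example, and Section V concludes.

\section{System Model and Problem Formulation}

Time $k$ means the end of slot $k$. At the beginning of each slot $k\geq1$, a packet arrives with probability $p\in(0,1]$. It is admitted if the system is empty and discarded otherwise. An admitted packet occupies $S$ slots, counting its arrival slot, and is delivered at the end of the last one. We write
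\[
\Pr\{S=j\}=s_j\qquad(j\geq1).
\]
We attach to every slot its own arrival indicator and its own copy of $S$, which is used if a packet is admitted in that slot. All these variables are independent of each other and of the situation at time $0$.

A packet arriving in slot $i$ has age $k-i+1$ at time $k$. The AoI $n_k$ is the age of the last delivered packet. We let $m_k$ be the age of the packet in service, with $m_k=0$ if the system is empty. If $m_0\geq1$, the initial packet has a service time distributed as $S$ given $S>m_0$. Define
\begin{equation}\label{eq:w}
w_0=1,\qquad w_m=p\Pr\{S>m\}\quad(m\geq1).
\end{equation}
Then $(n_k,m_k)$ is a Markov chain on the age-states $n>m\geq0$ with $w_m>0$. In one slot a service continues, a service ends, or an empty system receives no packet. The respective probabilities are
\begin{equation}\label{eq:P}
\begin{aligned}
P_{(n,m),(n+1,m+1)}&=w_{m+1}/w_m,\\
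P_{(n,m),(m+1,0)}&=p\,s_{m+1}/w_m,\\
P_{(n,0),(n+1,0)}&=1-p.
\end{aligned}
\end{equation}
Pairs with $w_m=0$ cannot be entered and are given probability zero.

\begin{Definition}
A probability distribution $\pi$ on the age-states is stationary if $\pi P=\pi$. The system is in steady state if $(n_0,m_0)$, and hence every $(n_k,m_k)$, has such a distribution. The AoI in steady state is denoted by $\Delta$.
\end{Definition}

The process of \cite{zx} is specified through a random variable $B$ with $\Pr\{B=j\}=q_j$, $j\geq1$. It moves from $(n,0)$ to $(n+1,0)$, $(1,0)$ and $(n+1,1)$ with probabilities $1-p$, $pq_1$ and $p(1-q_1)$. For $m\geq1$, it moves from $(n,m)$ to $(m+1,0)$ with probability $\Pr\{B=m\mid B>m-1\}$, and otherwise to $(n+1,m+1)$. This is the chain (\ref{eq:P}) with
\begin{equation}\label{eq:s}
s_1=q_1,\qquad s_j=(1-q_1)q_{j-1}\quad(j\geq2),
\end{equation}
because this choice gives
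\begin{equation}\label{eq:wB}
w_m=p(1-q_1)\Pr\{B>m-1\}\qquad(m\geq1).
\end{equation}

Thus, in \cite{zx} a packet occupies one slot with probability $q_1$, and otherwise one slot more than an independent copy of $B$; see \cite[Remark 1]{zhang} for the way service time is counted there. If $B$ is instead meant to be the number of occupied slots, one must take $s_j=q_j$. By (\ref{eq:s}), the two choices agree exactly when $B$ is geometric. We allow an arbitrary $S$, so both are covered.

\section{Discrete AoI-Distribution: Ber/G/1/1 Queues}

\subsection{Stationary distribution: general service time}

Let $A$ be independent of $S$ and distributed as an interarrival time, so that $\Pr\{A=j\}=(1-p)^{j-1}p$. With $0^0=1$, put
\begin{equation}\label{eq:f}
f(n)=\sum\nolimits_{j=1}^{n}p\,s_j(1-p)^{n-j}=\Pr\{S+A-1=n\}.
\end{equation}
In particular, $f(0)=0$ and $\sum_{n\geq1}f(n)=1$. We also put
\[
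Z=\sum\nolimits_{m\geq0}w_m=1+p(\E[S]-1).
\]

\begin{Theorem}\label{thm:main}
Let $0<p\leq1$. If the system is in steady state, then $\E[S]<\infty$ and
\begin{equation}\label{eq:pi}
\pi_{(n,m)}=\frac{f(n-m)\,w_m}{Z}\qquad(n>m\geq0).
\end{equation}
Conversely, if $\E[S]<\infty$, then (\ref{eq:pi}) is a stationary distribution.
\end{Theorem}

\begin{proof}
Fix $k\geq n$, and cut the first $k$ slots into three consecutive blocks of lengths $k-n$, $n-m$ and $m$. The state at time $k$ is $(n,m)$ if and only if the following events all occur.
\begin{enumerate}
\item[(a)] The system is empty at time $k-n$.
\item[(b)] A packet with some service time $j\leq n-m$ arrives in the first slot of the second block, and no packet arrives in the last $n-m-j$ slots of that block.
\item[(c)] If $m\geq1$, a packet with service time greater than $m$ arrives in the first slot of the third block.
\end{enumerate}
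Indeed, (a) and (b) produce the state $(n-m,0)$ at time $k-m$, and (c) adds $m$ to both components. In the other direction, $m_k=m$ implies (c) and that the system is empty at time $k-m$. Also, $n_k=n$ says that the last delivered packet was admitted in slot $k-n+1$, which gives (a). This packet left by time $k-m$. The next arrival after its delivery cannot lie in the second block, since it too would have been delivered by time $k-m$. This gives (b).

The three events depend on the variables of different blocks, so they are independent. By (\ref{eq:f}) and (\ref{eq:w}), the last two have probabilities $f(n-m)$ and $w_m$. Therefore
\begin{equation}\label{eq:key}
\Pr\{n_k=n,m_k=m\}=\Pr\{m_{k-n}=0\}\,f(n-m)\,w_m.
\end{equation}
In steady state this reads $\pi_{(n,m)}=c\,f(n-m)w_m$, where $c$ is the probability of an empty system. Summing over $n-m\geq1$ and $m\geq0$ gives $1=cZ$. Hence $Z<\infty$, and (\ref{eq:pi}) is proved.

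For the converse, the numbers (\ref{eq:pi}) add up to one, and we apply one step of (\ref{eq:P}) to them. A state $(n,m)$ with $m\geq1$ receives $\pi_{(n-1,m-1)}w_m/w_{m-1}=\pi_{(n,m)}$. The states with second component $n-1$ have total mass $w_{n-1}/Z$, so their deliveries bring $ps_n/Z$ to $(n,0)$. (If $w_{n-1}=0$, then $s_n=0$.) In all, $(n,0)$ receives $[ps_n+(1-p)f(n-1)]/Z=f(n)/Z$.
\end{proof}

The converse is not needed to recover the result of \cite{zx}, where the steady state is assumed. Ergodicity is also assumed there, in order to read the stationary probabilities as long run frequencies. Appendix B shows that this reading is valid whenever $\E[S]<\infty$.

We now write (\ref{eq:pi}) in the original notation.

\begin{Theorem}[Zhang and Xu {\cite[Theorem 2]{zx}}]\label{thm:zx}
Let $0<p\leq1$. The process of \cite{zx} has a stationary distribution if and only if $\E[B]<\infty$. This distribution is unique, and
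\begin{align*}
\pi_{(n,0)}&=\frac{pq_1F(p,n)}{1+p(1-q_1)\sum_{i=1}^{\infty}\sum_{l=i}^{\infty}q_l},\\
\pi_{(n,m)}&=\frac{p^2q_1(1-q_1)F(p,n-m)\sum_{l=m}^{\infty}q_l}{1+p(1-q_1)\sum_{i=1}^{\infty}\sum_{l=i}^{\infty}q_l}
\end{align*}
for $n\geq1$ and for $n>m\geq1$, respectively, where
\[
F(p,n)=(1-p)^{n-1}+\frac{1-q_1}{q_1}\sum\nolimits_{i=0}^{n-2}(1-p)^iq_{n-1-i}.
\]
If $q_1=0$, the product $q_1F(p,n)$ is read with the denominator $q_1$ cancelled.
\end{Theorem}

\begin{proof}
Apply Theorem \ref{thm:main} with the choice (\ref{eq:s}). Setting $i=n-j$ in (\ref{eq:f}) gives $f(n)=pq_1F(p,n)$. By (\ref{eq:wB}), we have $w_m=p(1-q_1)\sum_{l\geq m}q_l$ for $m\geq1$, so $Z$ is the displayed denominator. It equals $1+p(1-q_1)\E[B]$, which is finite exactly when $\E[B]$ is, since $q_1=1$ forces $B=1$.
\end{proof}

The product form also gives the distribution of the AoI alone. With the choice (\ref{eq:s}), equation (\ref{eq:aoi}) below is \cite[Corollary 1]{zx}.

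\begin{Corollary}\label{cor:aoi}
Let $0<p\leq1$ and $\E[S]<\infty$. Then
\begin{equation}\label{eq:aoi}
\Pr\{\Delta=n\}=\frac1Z\sum\nolimits_{m=0}^{n-1}f(n-m)\,w_m\qquad(n\geq1).
\end{equation}
Equivalently, $\Delta$ is distributed as $S+(A-1)+M$, where the three terms are independent and $\Pr\{M=m\}=w_m/Z$. Its mean, which may be infinite, is
\begin{equation}\label{eq:mean}
\E[\Delta]=\E[S]+\frac{1-p}{p}+\frac{p\,\E[S(S-1)]}{2Z}.
\end{equation}
\end{Corollary}

\begin{proof}
Summing (\ref{eq:pi}) over $m$ gives (\ref{eq:aoi}), which is the convolution of the distributions of $S+A-1$ and $M$. For the mean, use $\sum_{m\geq1}m\Pr\{S>m\}=\E[S(S-1)]/2$.
\end{proof}

\subsection{Stationary distribution: Ber/Geo/1/1 queue}

Let $s_j=q_j=(1-\gamma)^{j-1}\gamma$. The following expressions were obtained in \cite{zx} for $p<\gamma$. Since there is no buffer, this inequality is not needed for stability.

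\begin{Corollary}\label{cor:geo}
Let $p,\gamma\in(0,1]$ with $p\neq\gamma$, and put $a=1-p$, $b=1-\gamma$ and
\[
K=\frac{p\gamma^2}{(p+\gamma-p\gamma)(\gamma-p)}.
\]
For the Ber/Geo/1/1 queue in steady state,
\begin{align*}
\pi_{(n,0)}&=K(a^n-b^n)\qquad(n\geq1),\\
\pi_{(n,m)}&=Kp\,(a^{n-m}b^m-b^n)\qquad(n>m\geq1),\\
\Pr\{\Delta=n\}&=K\Big[\frac{\gamma a(a^n-b^n)}{\gamma-p}-pnb^n\Big]\quad(n\geq1),\\
\E[\Delta]&=\frac1\gamma+\frac{1-p}{p}+\frac{p(1-\gamma)}{\gamma(p+\gamma-p\gamma)}.
\end{align*}
For $p=\gamma$, the values are the limits of these expressions.
\end{Corollary}

The calculation is in Appendix A.

\section{Numerical Results}

Table \ref{tab} evaluates (\ref{eq:aoi}) and (\ref{eq:mean}) exactly for $p=1/2$ and $q_1=q_2=1/2$. For the process of \cite{zx}, we have $(s_1,s_2,s_3)=(1/2,1/4,1/4)$ and $Z=11/8$. When $B$ is the number of occupied slots, we have $(s_1,s_2)=(1/2,1/2)$ and $Z=5/4$. The rows differ, so under the second convention one should use Theorem \ref{thm:main} with $s_j=q_j$, and not the expressions of Theorem \ref{thm:zx}.

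\begin{table}[!ht]
\centering
\caption{$\Pr\{\Delta=n\}$ and mean AoI under the two conventions}
\label{tab}
\begin{tabular}{l|cccc|c}
\hline
 & $n=1$ & $n=2$ & $n=3$ & $n=4$ & $\E[\Delta]$\\
\hline
$s_j$ from (\ref{eq:s}) & $2/11$ & $5/22$ & $1/4$ & $7/44$ & $137/44$\\
$s_j=q_j$ & $1/5$ & $7/20$ & $9/40$ & $9/80$ & $27/10$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have derived the stationary age-state distribution of the Ber/G/1/1 system, for any service time with finite mean, from one product of three probabilities. The proof also explains the terms in the formula of Zhang and Xu. The function $pq_1F(p,\cdot)$ is the distribution of the slots occupied by one packet plus an idle period, the tail sum comes from the unfinished service, and the denominator is the reciprocal of the probability of an empty system. The argument depends on the independence of arrivals in different slots and on the absence of a buffer. For renewal arrivals or larger queues, methods such as those of \cite{kkz,cao} are available.

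\begin{thebibliography}{99}

\bibitem{kaul}
S.~Kaul, M.~Gruteser, V.~Rai, and J.~Kenney, ``Minimizing age of information in vehicular networks,'' in \emph{Proc. IEEE SECON}, pp. 350--358, 2011.

\bibitem{survey}
R.~D. Yates, Y.~Sun, D.~R. Brown III, S.~K. Kaul, E.~Modiano, and S.~Ulukus, ``Age of information: An introduction and survey,'' \emph{arXiv:2007.08564}, 2020.

\bibitem{costa}
M.~Costa, M.~Codreanu, and A.~Ephremides, ``Age of information with packet management,'' in \emph{Proc. IEEE ISIT}, pp. 1583--1587, 2014.

\bibitem{najm}
E.~Najm, R.~D. Yates, and E.~Soljanin, ``Status updates through M/G/1/1 queues with HARQ,'' \emph{arXiv:1704.03937}, 2017.

\bibitem{zx}
J.~Zhang and Y.~Xu, ``On age of information for discrete time status updating system with Ber/G/1/1 queues,'' \emph{arXiv:2109.00246}, 2021.

\bibitem{zhang}
J.~Zhang, ``Discrete packet management: Analysis of age of information of discrete time status updating systems,'' \emph{arXiv:2204.13333}, 2022.

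\bibitem{inoue}
Y.~Inoue, H.~Masuyama, T.~Takine, and T.~Tanaka, ``A general formula for the stationary distribution of the age of information and its application to single-server queues,'' \emph{IEEE Transactions on Information Theory}, vol.~65, no.~12, pp. 8305--8324, 2019.

\bibitem{kosta}
A.~Kosta, N.~Pappas, A.~Ephremides, and V.~Angelakis, ``The age of information in a discrete time queue: Stationary distribution and non-linear age mean analysis,'' \emph{arXiv:2002.08798}, 2020.

\bibitem{champati}
J.~P. Champati, H.~Al-Zubaidy, and J.~Gross, ``On the distribution of AoI for the GI/GI/1/1 and GI/GI/1/2* systems: Exact expressions and bounds,'' \emph{arXiv:1905.04068}, 2019.

\bibitem{kkz}
G.~Kesidis, T.~Konstantopoulos, and M.~Zazanis, ``The distribution of age-of-information performance measures for message processing systems,'' \emph{arXiv:1904.05924}, 2019.

\bibitem{cao}
D.~Cao, ``A recursive characterization of age of information in G/G/1/C queues,'' \emph{arXiv:2612.28057}, 2026.

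\bibitem{asmussen}
S.~Asmussen, \emph{Applied Probability and Queues}, 2nd~ed. Springer, 2003.

\bibitem{akar}
N.~Akar and S.~Ulukus, ``Distribution of age of information in the Erlang loss system,'' \emph{arXiv:2609.39667}, 2026.

\bibitem{norris}
J.~R. Norris, \emph{Markov Chains}. Cambridge University Press, 1997.

\end{thebibliography}

\appendices

\section{Proof of Corollary \ref{cor:geo}}

Since $a-b=\gamma-p$, summing geometric series gives
\[
f(n)=\frac{p\gamma(a^n-b^n)}{\gamma-p},\qquad Z=\frac{p+\gamma-p\gamma}{\gamma},
\]
and $w_m=pb^m$ for $m\geq1$. The first two expressions now follow from (\ref{eq:pi}). For the third, we add them over $m$, using
\[
\sum\nolimits_{m=1}^{n-1}(a^{n-m}b^m-b^n)=\frac{b(a^n-b^n)}{\gamma-p}-nb^n
\]
and $1+pb/(\gamma-p)=\gamma a/(\gamma-p)$. The mean follows from (\ref{eq:mean}) with $\E[S]=1/\gamma$ and $\E[S(S-1)]=2b/\gamma^2$. Finally, (\ref{eq:pi}), (\ref{eq:aoi}) and (\ref{eq:mean}) are continuous in $p$, which settles the case $p=\gamma$.

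\section{Long Run Frequencies}

This appendix is not used in the proofs above. We apply the ergodic theorem for Markov chains \cite[Theorems 1.7.7 and 1.10.2]{norris}: if an irreducible chain on a countable set has a stationary distribution $\pi$, then from any initial state the fraction of time spent in a state $x$ converges almost surely to $\pi_x$.

Let $0<p\leq1$ and $\E[S]<\infty$, and choose $j$ with $s_j>0$. From any initial state, infinitely many packets are admitted almost surely, and one of them has service time $j$. So the state $(j,0)$ is reached almost surely. The states accessible from $(j,0)$ therefore form a closed irreducible class, and the probability of being outside this class at time $k$ tends to zero. In particular, the stationary distribution (\ref{eq:pi}) is concentrated on the class, and the ergodic theorem applies from the first visit to $(j,0)$ onward. Summing over the finitely many $m<n$, we obtain, almost surely,
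\[
\lim_{T\to\infty}\frac{|\{1\leq k\leq T:n_k=n\}|}{T}=\Pr\{\Delta=n\}\qquad(n\geq1).
\]

\end{document}
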